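# A Sharp Threshold for the Cardinality Error of the CBMeMBer and SMC-CBMeMBer Filters under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the multitarget multi-Bernoulli (MeMBer) and cardinality-balanced MeMBer (CBMeMBer) filters become certain of the number of targets as the sensor becomes perfect. Let the detection probability be $1-q$, the survival probability be $1-cq$, the birth rate be proportional to $q$, and the clutter rate be $O(q)$. We consider correctly specified models with bounded likelihood ratios or strongly mixing motion, and filters without pruning or merging. The error is the long-run average probability assigned to a wrong target number. As $q\to0$, it is $O(q)$ for the Bayes filter and has an explicit positive limit for the MeMBer filter. For the CBMeMBer filter, the threshold over this class is $c_*=\phi^{-5/2}=0.30028\ldots$, where $\phi$ is the golden ratio. If $c>c_*$, the error has exact order $\sqrt q$ in every model of the class. If $c<c_*$, it stays bounded away from zero in some models. Under bounded likelihood ratios, the results also hold for sequential Monte Carlo (SMC) implementations with any number of particles, provided that the proposals use only past measurements.

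## 1. Introduction

The MeMBer filter of Mahler [1] approximates the multitarget posterior by independent Bernoulli tracks. Vo et al. [2] found a bias in its mean target number and removed it with the CBMeMBer filter, which is intended for high detection probability and low clutter. Lian et al. [3] proved that, at each fixed time, the SMC implementations of both filters converge in mean square to the corresponding exact recursions. They also reported that the time-averaged spread of the SMC-CBMeMBer cardinality distribution falls as particles are added.

This raises the question of what spread remains when counting is easy. If missed detections and false alarms are rare, the number of measurements almost always equals the number of targets. One would expect a cardinality-balanced filter to concentrate on that number.

The closest earlier work concerns the form of the update. Baser et al. [4] modelled the spurious targets caused by legacy tracks with high existence probabilities. Lu et al. [5] analysed the biases in the MeMBer corrector, and Williams [6] derived an alternative from marginal association probabilities. For long time intervals, Caron et al. [7] gave stability conditions and time-uniform particle bounds for the Bernoulli and probability hypothesis density filters. We know of no earlier long-run accuracy result for the MeMBer or CBMeMBer recursion.

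This paper shows that, under the conditions of Section 4, the answer depends on $c=(1-p_S)/(1-p_D)$. Above $\phi^{-5/2}$, the CBMeMBer error vanishes in every admissible model, at exactly the rate $\sqrt{1-p_D}$. Below it, the existence probabilities can be trapped in an oscillation of period two, which no number of particles removes.

## 2. MeMBer and CBMeMBer Filters

Throughout, $p_S$ and $p_D=1-q$ are constants. A track is a pair $(r,p)$ consisting of an existence probability and a state distribution. Tracks are neither pruned nor merged.

*Prediction*

Each existence probability is multiplied by $p_S$, each state distribution is propagated by the transition density $f_{k|k-1}$, and the birth tracks are appended.

*Update*

Let $(r_i,p_i)$ be the predicted tracks at scan $k$, let $f_k(z\mid x)$ be the likelihood, and let $\kappa_k$ be the Poisson clutter intensity. Put

$$g_i(z)=\langle p_i,f_k(z\mid\cdot)\rangle,\qquad \alpha_i(z)=\frac{r_ip_Dg_i(z)}{1-r_ip_D}.\tag{2.1}$$

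Each predicted track continues as a legacy track with existence probability $\ell_i=qr_i/(1-r_ip_D)$. Each measurement $z$ creates a new track. Its existence probability in the MeMBer and CBMeMBer filters is, respectively [2, 3],

$$r_U(z)=\frac{\sum_i\alpha_i(z)}{\kappa_k(z)+\sum_i\alpha_i(z)},\qquad r_U^*(z)=\frac{\sum_i(1-\ell_i)\alpha_i(z)}{\kappa_k(z)+\sum_i\alpha_i(z)}.\tag{2.2}$$

References [2] and [3] assign different state distributions to the new track. Our results hold for both choices.

*Odds Form*

Let $v_i=\ell_i/(1-\ell_i)=qr_i/(1-r_i)$ be the *legacy odds*, and let $u(v)=v/(1+v)^2$. Let $y(z)$ be the *inverse odds* $(1-r)/r$ of the new track. Since $\alpha_i=p_Dg_i\ell_i/q$, (2.2) becomes

$$y(z)=\frac{q\kappa_k(z)/p_D}{\sum_i g_i(z)v_i/(1+v_i)}\qquad\text{(MeMBer)},\tag{2.3}$$

$$y(z)=\frac{q\kappa_k(z)/p_D+\sum_i g_i(z)u(v_i)v_i}{\sum_i g_i(z)u(v_i)}\qquad\text{(CBMeMBer)}.\tag{2.4}$$

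A posterior track with inverse odds $y$ has, at the next scan, legacy odds

$$v=\frac{qp_S}{y+1-p_S}.\tag{2.5}$$

Apart from the clutter term, (2.4) is a weighted mean of the legacy odds. A confident track therefore leaves a confident legacy track, which suppresses the next new track. This feedback causes the oscillation.

## 3. SMC-MeMBer and SMC-CBMeMBer Filters

The SMC filters [2, 3] represent each $p_i$ by a normalized weighted sample, so that

$$g_i(z)=\sum_{j=1}^{L^{(i)}}\omega^{(i,j)}f_k\big(z\mid x^{(i,j)}\big).\tag{3.1}$$

With this substitution, (2.2)–(2.5) remain exact. We allow any particle numbers $L^{(i)}\ge1$, any resampling rule, and any proposals for which the normalized weights are defined. We require that the predicted particles at scan $k$ be generated using only the measurements up to scan $k-1$, as in the bootstrap implementation.

## 4. Long-Run Cardinality Errors of the MeMBer and CBMeMBer Filters

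Let $n_k$ and $m_k$ be the numbers of targets and measurements at scan $k$. Let $\rho_k$ be the posterior cardinality distribution of a filter. Its *cardinality error* is

$$e_k=1-\rho_k(n_k).\tag{4.1}$$

Expectations are over the targets, the measurements and the particles. The following conditions are imposed.

1. We have $p_D=1-q$ and $p_S=1-cq$ with $c>0$. At each scan there are $M_\Gamma$ birth tracks with existence probabilities $\beta_jq$, where $\beta=\sum_j\beta_j>0$. The initial multi-Bernoulli distribution has $M_0$ tracks.

2. The data come from the standard point-target model used by the filter. In particular, targets move and generate measurements independently.

3. For some $K\ge1$ and probability densities $\gamma_k$, one of the following holds.

   (a) $\gamma_k(z)/K\le f_k(z\mid x)\le K\gamma_k(z)$ for all $k,x,z$. The filter is exact or SMC.

   (b) The densities $f_{k|k-1}(\cdot\mid x)$ and the birth densities lie between $\nu_k/K$ and $K\nu_k$ for probability densities $\nu_k$, and $\gamma_k(z)=\langle\nu_k,f_k(z\mid\cdot)\rangle$. The likelihood is arbitrary and the filter is exact.

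4. The clutter intensity satisfies $\kappa_k\le\lambda q\gamma_k$.

Condition 3(a) bounds, uniformly in time, the ratio of the supremum to the infimum of the likelihood. That ratio also appears in the constants of [3]. Condition 3(b) is the usual strong mixing condition of filter stability theory [8].

Below, $C$ is a positive constant that may change from line to line, and $q$ is sufficiently small. Unless stated otherwise, $C$ and the allowed range of $q$ depend only on $c,\beta,\lambda,K,M_0,M_\Gamma$. They never depend on the particle numbers. Define

$$h_K(b)=\frac{b-1/b}{1+K^2b^2},\qquad c_*=\max_{b>0}h_1(b).\tag{4.2}$$

The derivative of $h_1$ has the sign of $1+4b^2-b^4$. Thus the maximum is at $b^2=2+\sqrt5=\phi^3$, where $\phi=(1+\sqrt5)/2$, and $c_*=\phi^{-5/2}$.

**Proposition 4.1.** *Under Conditions 1–4, the multitarget Bayes filter satisfies $E[e_k]\le Cq$ for all $k\ge1$. The MeMBer filter satisfies*

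$$\limsup_{k\to\infty}\left|E[e_k]-\left(1-e^{-\beta/(c(1+c))}\right)\right|\le Cq.\tag{4.3}$$

The next two propositions are the main results.

**Proposition 4.2.** *Suppose that Conditions 1–4 hold. If $c>c_*$, the CBMeMBer filter satisfies*

$$E[e_k]\le C\sqrt q\qquad\text{for all }k\ge2/\sqrt q.\tag{4.4}$$

*For every $c>0$, it satisfies*

$$\liminf_{k\to\infty}E[e_k+e_{k+1}]\ge\sqrt q/C.\tag{4.5}$$

**Proposition 4.3.** *Suppose that Conditions 1–4 hold with $\kappa_k=\lambda q\gamma_k$ and $\lambda=\beta$. Suppose also that some $B>K$ satisfies*

$$c+\lambda K^2<\min\{B-K,\ h_K(B)\}.\tag{4.6}$$

*Then, with constants that may also depend on $B$, the CBMeMBer filter satisfies*

$$\liminf_{k\to\infty}E[e_k]\ge1/C.\tag{4.7}$$

For each $c<c_*$, (4.6) holds with $B=\phi^{3/2}$ whenever $K$ is close enough to $1$ and $\lambda$ is small enough. Hence $c_*$ cannot be lowered in Proposition 4.2. Under Condition 3(b), these examples include arbitrarily precise sensors. Failure also occurs for every value of $K$, because (4.6) holds with $B=K+1$ once $c$ and $\lambda$ are small.

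When there are no births, deaths or clutter, the limiting oscillation is the same in all models that satisfy Condition 3.

**Proposition 4.4.** *Suppose that Condition 3 holds, $p_S=1$, there are no births or clutter, and the initial existence probabilities are fixed in $(0,1)$. Suppose that each scan considered contains exactly $n\ge1$ measurements. Let first $q\to0$ and then $j\to\infty$. Uniformly over the measurements and particles, the CBMeMBer distribution $\rho_{2j-1}$ tends to the point mass at $n$, while $\rho_{2j}$ tends to $\mathrm{Binomial}(2n,1/2)$.*

The proofs are given in Appendices A.1–A.4. They also show the following.

1. The lower bounds (4.5) and (4.7) hold with the variance of $\rho_k$ in place of $e_k$.

2. During the oscillations constructed in the proofs, the mean of $\rho_k$ is correct up to $O(q)$. An analysis of the cardinality bias alone does not detect them.

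3. Bound (4.4) remains true if the true survival probability is $1-c_0q$ for any $c_0>0$, while the filter uses $1-cq$ with $c>c_*$. The constants then depend on $c_0$ too. Thus, in the examples of Proposition 4.3, replacing the correct survival probability by $1-q/3$ reduces the error from order $1$ to $O(\sqrt q)$.

## 5. Example

Consider one target and $K=1$. In the limit $q\to0$, $\lambda\to0$, the two-scan recursion (A.13) becomes

$$b\longmapsto b+c-h_1(b).\tag{5.1}$$

A fixed point describes a cycle of period two. At one scan, the filter is certain that there is one target. At the next, it holds a new track with existence probability $b/(1+b)$ and a legacy track with existence probability $1/(1+b)$. Table 1 lists values obtained by solving $h_1(b)=c$.

**Table 1:** The cycle given by the smallest fixed point of (5.1).

| $c$ | $0$ | $10/39$ | $3/10$ | $c_*$ |
|---|---|---|---|---|
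| $b$ | $1$ | $3/2$ | $2$ | $2.058$ |
| Existence probability of the new track | $1/2$ | $3/5$ | $2/3$ | $0.673$ |
| Error at alternate scans | $1/2$ | $12/25$ | $4/9$ | $0.440$ |

The error in the cycle stays above $0.44$ up to the threshold. For $c>c_*$, (5.1) has no fixed point.

## 6. Conclusions and Future Work

Over the class in Section 4, the CBMeMBer cardinality error always vanishes as $p_D\to1$ if $(1-p_S)/(1-p_D)$ is fixed above $\phi^{-5/2}$, and it can fail to vanish for any smaller ratio. Above the threshold, its order is the square root of $1-p_D$. We have not treated the critical ratio, pruning, merging, or linear-Gaussian models that fall outside Condition 3. In the last case, a large likelihood ratio may end an oscillation, and the time this takes is a natural next question.

## Appendix

### A.

We first collect some bounds. Condition 3 gives, for every predicted track,

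$$\gamma_k/K\le g_i\le K\gamma_k,\qquad\int g_i(z)\,dz=1.\tag{A.1}$$

Almost surely, $0<\gamma_k(z)<\infty$ at every measurement. Conditions 1–4 are in force until Appendix A.4.

*Track bounds.* A track created by a measurement at scan $k-j$ has *age* $j$ at scan $k$. Initial tracks count as created at scan $0$, with $m_0=M_0$. Birth tracks and their legacy continuations are counted separately. Put $D_k=\sum_{j=0}^kq^jm_{k-j}$.

By (2.5), a track of age $j$ has $v\le q^{j-1}/c$. The current birth tracks have $\sum v=\beta q^2+O(q^3)$, and the older birth tracks have $\sum v=O(q^3)$. Hence, at scan $k$,

$$\sum_{\text{age}\,\ge j}v_i+\sum_{\text{birth}}v_i\le q^{j-1}D_{k-j}/c+4\beta q^2.\tag{A.2}$$

When $k\ge2$ and $m_{k-1}\ge1$, let $1/b_k$ be the largest legacy odds among the tracks of age one. By (2.5),

$$b_k=\frac{c+\min_zy_{k-1}(z)/q}{1-cq}\ge c.\tag{A.3}$$

Both (2.3) and the clutter term of (2.4) are at most $Cq^2/\sum_iu(v_i)$. The current birth tracks make this at most $C$. The rest of (2.4) is a mean of the $v_i$. Therefore $y_k(z)\le C$ in both filters, and so $b_k\le C/q$. Since $u(1/b_k)\ge1/(Cb_k)$, we obtain, whenever $b_k$ is defined,

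$$y_k(z)\le Cq^2b_k\le Cq\quad\text{(MeMBer)},\qquad y_k(z)\le1/b_k+Cq\quad\text{(CBMeMBer)}.\tag{A.4}$$

*Error bounds.* Conditioning on one posterior track with existence probability $r$ shows that $\rho_k(n)\le\max(r,1-r)$ for every $n$. This and the union bound give

$$e_k\ge r(1-r),\qquad\text{and}\qquad e_k\le\sum_zy_k(z)+\sum_iv_i\quad\text{if }m_k=n_k.\tag{A.5}$$

The variance of $\rho_k$ is also at least $r(1-r)$. If $t$ is the odds or the inverse odds of the track, then $r(1-r)=u(t)$.

*Scene bounds.* Call a scan *quiet* if it has no birth, death, missed detection or false alarm. Let $\mathcal S$ be the $\sigma$-field generated by all existence and detection indicators and all false-alarm counts. Since $p_S$ and $p_D$ are constant, $\mathcal S$ is independent of the motion and measurement noises.

The count $n_k$ is a sum of independent Bernoulli variables, with mean at most $M_0+\beta/c$. Also $n_k\le n_{k-1}+M_\Gamma$. Given the past, scan $k$ fails to be quiet with probability at most $C(1+n_{k-1})q$. Thus, for every $\Lambda\ge1$ and $k\ge1$,

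$$E[D_k]\le C,\qquad E[\Lambda^{n_k}]\le C_\Lambda,\qquad E\big[\Lambda^{n_k}\mathbf 1\{k\text{ not quiet}\}\big]\le C_\Lambda q.\tag{A.6}$$

The Bernoulli parameters of the initial targets vanish as $k\to\infty$. The others are at most $\beta q$, and their sum tends to $\beta/c$. Consequently, for $0\le s\le1$,

$$\lim_{k\to\infty}E[s^{n_k}]=e^{-(1-s)\beta/c}+O(q).\tag{A.7}$$

### *A.1. Proof of Proposition 4.1*

For the Bayes filter, $\rho_k$ is the conditional law of $n_k$. By (A.6),

$$E[e_k]=E\Big[1-\sum_n\rho_k(n)^2\Big]\le2E[1-\rho_k(m_k)]=2P(n_k\ne m_k)\le Cq.$$

For the MeMBer filter, let $k\ge4$ and suppose that scans $k-3,\dots,k$ are quiet. This has probability $1-O(q)$. If $n_k\ge1$, then (A.3) and (A.4) give successively $y_{k-2}\le Cq$, $b_{k-1}\le C$ and $y_{k-1}\le Cq^2$.

At scan $k$, the $n_k$ tracks of age one therefore have existence probabilities $1/(1+c)+O(q)$. The $n_k$ new tracks have existence probabilities $1-O(q)$. Bounding the others by (A.2), we get

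$$\left|\rho_k(n_k)-\Big(\frac c{1+c}\Big)^{n_k}\right|\le Cq(1+n_k+D_{k-2}).$$

This also holds if $n_k=0$. Taking expectations and using (A.6) and (A.7) proves (4.3). ∎

### *A.2. Proof of Proposition 4.2*

We first prove (4.4). Put

$$\eta=(c-c_*)/4,\qquad\Delta=c_*+2\eta=c-2\eta,\qquad B_0=K^2/c_*+\eta.$$

The threshold enters through the following inequality. For $a,s>0$ with $as\le1$,

$$\frac{s(a-s)}{a+s}=\sqrt{as}\;h_1\big(\sqrt{a/s}\big)\le c_*,\qquad\text{so}\qquad s(a-c_*-s)\le c_*a.\tag{A.8}$$

*Step 1: growth over two scans.* Suppose that $j\ge2$ and

$$m_{j-1}=m_j=m_{j+1}=n\ge1,\qquad D_{j-2}\le3n.\tag{A.9}$$

At scan $j+1$, let $G_1$ and $G_2$ be the sums of the $g_i$ over the tracks of ages one and two, respectively. Call this scan *favourable* if all its measurements lie in

$$A=\{z:G_2(z)\le(1+\eta/c_*)G_1(z)\}.$$

We claim that there is a constant $\delta>0$ such that

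$$b_{j+2}\ge\min(b_j,\delta/\sqrt q)+\eta\quad\text{if scan }j+1\text{ is favourable or }b_j\ge B_0.\tag{A.10}$$

By (A.4) and (2.5), each track of age one at scan $j+1$ has $v=qt$ with $1/t\le1/b_j+C_1q$, for a constant $C_1$. Set

$$\delta=\sqrt{\eta/C_1},\qquad b=\min(b_j,\delta/\sqrt q),\qquad a=\frac{b}{1+C_1qb}.$$

Then $t\ge a$ and $b-\eta\le a\le b$. Each track of age two has $v=qs$ with $s\le1/b_j\le1/a$. By (A.2) and (A.9), the other tracks have $\sum v\le Cnq^2$.

Let $\theta=a-\Delta$. We show that $y_{j+1}(z)\ge q\theta$ at every measurement $z$. We may assume $\theta>0$. By (2.4), it suffices to prove that

$$R=\frac1{q^2G_1(z)}\sum_ig_i(z)u(v_i)(v_i-q\theta)\ge0.$$

We bound the three groups of tracks separately.

- The function $t(t-\theta)/(1+qt)^2$ is increasing for $t\ge\theta$, being a product of two nonnegative increasing factors. So age one contributes at least $a\Delta/(1+qa)^2$.
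- For age two, $s(\theta-s)\le c_*a$ by (A.8), and $s(\theta-s)\le sa\le1$. So age two contributes at least $-\xi\min(c_*a,1)$, where $\xi=G_2(z)/G_1(z)\le K^2$.
- For the other tracks, $u(v)(v-q\theta)\ge-qav$ and $g_i/G_1\le K^2/n$. So they contribute at least $-Cqa$.

Since $qa\le\delta\sqrt q$, it follows that

$$R/a\ge\Delta-\xi\min(c_*,1/a)-C\sqrt q.$$

If the scan is favourable, then $\xi c_*\le c_*+\eta$. If $b_j\ge B_0$, then $a\ge K^2/c_*$ for small $q$, so $\xi/a\le c_*$. In both cases $R/a\ge\eta-C\sqrt q\ge0$. Now (A.3) gives $b_{j+2}\ge c+a-\Delta\ge b+\eta$, which is (A.10).

*Step 2: probability of a favourable scan.* Suppose that (A.9) holds and scan $j+1$ is quiet. Condition on $\mathcal S$, on the target states and measurements up to scan $j$, and on all particles up to the prediction for scan $j+1$. By the requirement in Section 3, this fixes $A$ and leaves the $n$ next measurements independent. By Condition 3, each has density at least $\gamma_{j+1}/K$.

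Both $G_1$ and $G_2$ have integral $n$, so $\int_{A^c}G_1\le n/(1+\eta/c_*)$. Thus $\int_AG_1\ge n\eta/(c_*+\eta)$. Since $G_1\le nK\gamma_{j+1}$, the conditional probability of a favourable scan is at least

$$\chi^n,\qquad\chi=\frac{\eta}{K^2(c_*+\eta)}.\tag{A.11}$$

*Step 3: recovery during quiet scans.* Let $H=\lceil q^{-1/2}\rceil$, $J=\lceil B_0/\eta\rceil$ and $\Lambda=\chi^{-J}$. Fix $k\ge2/\sqrt q$. Let $T$ be the number of consecutive quiet scans ending at $k$, truncated at $H$. Let $\Omega$ be the event that $D_j\le q^{-2}$ for $k-H\le j\le k$. Both $T$ and $\Omega$ are $\mathcal S$-measurable, and $P(\Omega^c)\le Cq$ by Markov's inequality.

Work on $\Omega$, with $T\ge16J$ and $n=n_k\ge1$. For $k-T+4\le j\le k$,

$$D_{j-2}=n+qn+q^2D_{j-4}\le3n.$$

Hence (A.9) holds for the $N=\lfloor(T-4)/2\rfloor\ge T/4$ steps $j\to j+2$ with $j=k-2N,\dots,k-4,k-2$. Within the first half of these steps, take $I=\lfloor N/(2J)\rfloor\ge T/(16J)$ disjoint blocks of $J$ consecutive steps.

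If every step of some block has a favourable scan, then (A.10) gives $b_j\ge B_0$ at the end of that block. After that, (A.10) applies at every step, whatever the measurements are. At least $N/2$ steps remain, so

$$b_k\ge\min(\eta T/8,\ \delta/\sqrt q).$$

By (A.11) and successive conditioning, the probability given $\mathcal S$ that there is no such block is at most

$$(1-\Lambda^{-n})^I\le\Lambda^n/I\le16J\Lambda^n/T.$$

Moreover, (A.2), (A.4) and (A.5) give $e_k\le2n/b_k+Cnq$. If instead $n=0$ and $T\ge16J$, then $D_{k-2}\le1$ and $e_k\le Cq$. If $T<16J$, we use $e_k\le1$. In all cases, on $\Omega$,

$$E[e_k\mid\mathcal S]\le C(2\Lambda)^{n_k}\left(\sqrt q+\frac1{1+T}\right).\tag{A.12}$$

*Step 4: averaging.* If $T=t<H$, then scan $k-t$ is not quiet and $n_{k-t}=n_k$. By (A.6) and (A.12),

$$E[e_k]\le Cq+C\sqrt q+\frac CH+Cq\sum_{t=0}^{H-1}\frac1{1+t}\le C\sqrt q.$$

This proves (4.4). The value of the true survival probability entered only through (A.6), which also holds when it is $1-c_0q$.

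We now prove (4.5). Suppose that $m_k\ge1$, and take a track created at scan $k$. Its inverse odds $y\le C$ and its next legacy odds $v\le1/c$ satisfy

$$v(y+cq)=q(1-cq).$$

Thus $\max(y,v)\ge\sqrt q/2$ for small $q$. By (A.5),

$$e_k+e_{k+1}\ge u(y)+u(v)\ge\sqrt q/C.$$

Finally, $P(m_k\ge1)\ge(1-q)P(n_k\ge1)\ge1/C$ for large $k$, by (A.7) with $s=0$. ∎

### *A.3. Proof of Proposition 4.3*

Let $W=\lceil1/q\rceil$. Let $F_j$ be the event that all of the following hold.

- We have $n_{j-6}=0$ and $D_{j-6}\le q^{-2}$, and scans $j-5,\dots,j-1$ are quiet.
- At scan $j$, exactly one target is born, it is detected, and there is no false alarm.
- Scans $j+1,\dots,j+W$ are quiet.

For large $j$, the first requirement has probability at least $1/C$, by (A.6) and (A.7). The second has conditional probability at least $q/C$. The third has conditional probability at least $(1-Cq)^W$, which is bounded away from zero. Thus $P(F_j)\ge q/C$.

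Work on $F_j$, and note that $D_k\le2$ for $j-1\le k\le j+W$. We show that $b_{j+2i}\in[1/B,B]$ for $1\le i\le W/2$.

*Entry.* By (A.2), the tracks at scan $j$ other than the current birth tracks have $\sum v=O(q^3)$. Since $\lambda=\beta$, (2.4) and (A.1) show that $\mu=1/y_j$ is within $O(q)$ of $[1/K,K]$.

At scan $j+1$, the track of age one has $v=q\mu+O(q^2)$, and the others have $\sum v=O(q^2)$. Let $g_1$ denote the value of (2.1) for this track at the measurement. Then

$$b_{j+2}=c+\mu+\frac{\lambda\gamma_{j+1}}{g_1\mu}+O(q).$$

This is within $O(q)$ of $[c+1/K,\ c+K+\lambda K^2]$. By (4.6), it lies in $[1/B,B]$ for small $q$.

*Invariance.* Suppose that $b=b_k\in[1/B,B]$, where $j+2\le k\le j+W-2$. At scan $k$, the track of age one has $v=1/b$ and the others have $\sum v=O(q)$. Hence $y_k=1/b+O(q)$.

At scan $k+1$, the tracks of ages one and two have legacy odds $qb+O(q^2)$ and $q/b+O(q^2)$. The others have $\sum v=O(q^2)$. Let $g_1,g_2$ be the values of (2.1) for these two tracks at the measurement. Then (2.4) and (A.3) give

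$$b_{k+2}=c+\frac{\lambda\gamma_{k+1}}{g_1b+g_2/b}+\frac{g_1b^2+g_2/b^2}{g_1b+g_2/b}+O(q),\tag{A.13}$$

uniformly in $k$ and in $b\in[1/B,B]$.

The first fraction lies in $[0,\lambda K/2]$. Put $w=\max(b,1/b)\in[1,B]$. The second fraction is a mean of $w$ and $1/w$, with weight at least $1/(1+K^2w^2)$ on $1/w$. It therefore lies in $[1/B,\ w-h_K(w)]$. For $w\ge1$,

$$\frac d{dw}\big(w-h_K(w)\big)=\frac{K^4w^4+3K^2(w^2-1)-w^{-2}}{(1+K^2w^2)^2}\ge0.$$

Consequently,

$$c+1/B-Cq\le b_{k+2}\le B+c+\lambda K^2-h_K(B)+Cq.$$

By (4.6), $b_{k+2}\in[1/B,B]$ for small $q$.

*Conclusion.* By (A.5), $e_k\ge u(B)$ on $F_{k-2i}$ for $1\le i\le W/2$. These events are disjoint, because a scan containing a birth is not quiet. For large $k$, therefore,

$$E[e_k]\ge u(B)\lfloor W/2\rfloor\,q/C,$$

which proves (4.7). ∎

### *A.4. Proof of Proposition 4.4*

In this proof, the $O(\cdot)$ terms may depend on $j$, $n$ and the initial existence probabilities. Equation (2.5) now reads $v=q/y$. Choose $B_1\ge1$ so that all initial odds lie in $[1/B_1,B_1]$, and put

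$$\omega=\frac1{2nK^2B_1^2},\qquad B_{j+1}=(1-\omega)B_j+\omega,\qquad I_j=[1/B_j,B_j].$$

We prove by induction that, at scan $2j-1$, the legacy odds total $O(q)$ and each $y(z)/q$ is within $O(q)$ of $I_j$. For $j=1$, this holds because $y(z)/q$ is a mean of the initial odds.

Assume the statement for $j$. At scan $2j$, the legacy odds $v_1,\dots,v_n$ of age one are within $O(q)$ of $I_j$, and the others total $O(q^2)$. Each $y(z)$ is then within $O(q^2)$ of a mean of $v_1,\dots,v_n$. So the $2n$ posterior odds $v_i$ and $1/y(z)$ are all within $O(q)$ of $I_j$. A mean and its reciprocal cannot lie strictly on the same side of $1$. Hence one of these $2n$ odds is at most $1+O(q)$, and one is at least $1-O(q)$.

At scan $2j+1$, all these odds are multiplied by $q$. By (2.4), each $y(z)/q$ is within $O(q)$ of a mean of the $2n$ odds, with weights proportional to $g_i(z)$ times the odds. Every weight is at least $\omega-O(q)$. Thus $y(z)/q$ is within $O(q)$ of

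$$\big[(1-\omega)/B_j+\omega,\ (1-\omega)B_j+\omega\big].$$

This interval is contained in $I_{j+1}$, by convexity of $t\mapsto1/t$. The induction is complete.

At scan $2j-1$, the $n$ new tracks therefore have existence probabilities $1-O(q)$, and the others have total mass $O(q)$. At scan $2j$, there are $2n$ tracks with odds within $O(q)$ of $I_j$, and the others have total mass $O(q^2)$. Since $B_j\to1$, the proposition follows. ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $q$, $c$ | $1-p_D$ and $(1-p_S)/(1-p_D)$ |
| $n_k$, $m_k$ | Numbers of targets and measurements |
| $\rho_k$, $e_k$ | Cardinality distribution and cardinality error |
| $g_i$ | Predicted measurement density of track $i$ |
| $v_i$ | Odds of legacy track $i$ |
| $y_k(z)$ | Inverse odds of the track created by $z$ at scan $k$ |
| $b_k$ | Reciprocal of the largest legacy odds of age one |
| $\langle p,f\rangle$ | Integral of $f$ with respect to $p$ |
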